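# ChangeRES: The Resolution Limit for Locating a Faint Connected Change on a Sensor Grid

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a connected set of sensors shifts by an amount too small to notice at any one of them. If we may wait $w$ time ticks, how precisely can we say where the change is? We answer this for a square grid of $N$ sensors with independent Gaussian noise of variance $\sigma^2$, and one change of magnitude at least $\delta$ on an arbitrary connected set of $k\le\sqrt N/4$ sensors. The strength $s$ is $w\delta^2/(2\sigma^2)$ if all shifts are upward, and the square of this quantity if their signs are arbitrary.

We prove the following, with $C$ an absolute constant. **1) Resolution:** for small $s$ and $k\ge 2^{C/s}\log N$, the smallest radius at which every such change can be located is $2^{\Theta(1/s)}$. **2) Detection:** for large $N$ and $k\ge C\log N$, the minimax detection threshold is $s=\Theta(1/\log(k/\log N))$. **3) Hard Instances:** both lower bounds come from a random undirected path whose overlap with an independent copy has exponential tails at the optimal, logarithmic scale. **4) Algorithm:** given $\sigma$ and $\delta$, one online method attains both rates in $O(N\log N)$ time per tick.

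## 1 INTRODUCTION

How much spatial precision does a change detector gain by waiting longer? ChangeDAR, due to Hooi et al. [13], waits for a window of $w$ ticks, scores each sensor, and uses a prize-collecting Steiner tree to report a connected region. Its localization is evaluated by precision and recall within a matching radius. The window and the radius are chosen separately there, and we have not found their relation studied elsewhere.

The relation matters for **faint** changes. In the objective of [13], a sensor adds to the score only if it alone saves a number of bits logarithmic in the size of the network. We consider shifts that stay below the noise even after averaging over the window. Evidence must then be pooled along a region of unknown shape.

**Informal Problem 1 (Lag versus Resolution).**

- ***Given*** *a grid of noisy sensors, a faint shift on an unknown connected set, and a lag of $w$ ticks,*
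- ***Find*** *the smallest radius within which that set can be located.*

For faint upward shifts on sufficiently large sets, the best radius $\rho$ obeys
$$w\cdot\log\rho=\Theta(\sigma^2/\delta^2).$$

Our results concern the Gaussian grid model of Section 4, with $k\le\sqrt N/4$:

1. **Resolution:** For small strength $s$ and $k\ge2^{C/s}\log N$, F-measure $0.9$ is attainable at a radius $2^{O(1/s)}$. At radii up to $2^{c/s}$, every method has worst-case expected F-measure at most $2^{-c/s}$ (Theorems 5.2 and 6.2).
2. **Detection:** For large $N$ and $k\ge C\log N$, we determine the lag needed to notice the change, up to a constant factor (Corollary 6.4).
3. **Hard Instances:** We construct a random self-avoiding path with $k$ vertices and a fixed start, whose overlap with an independent copy has exponential tails at scale $\log k$ (Theorem 6.1). This is the main technical result.
4. **Algorithm:** ChangeRES attains the upper bounds with $O(N\log N)$ time per tick and $O(wN)$ memory (Theorem 5.1).

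The paper is theoretical. The constants are large and have not been optimized.

## 2 RELATED WORK

**Detecting Paths.** Arias-Castro, Candès, Helgason and Zeitouni [2] study a directed lattice path with $k$ vertices, a known start, and standardized shift $\mu$. They show that detection is possible for $\mu\gg(\log k)^{-1/2}$ and impossible for $\mu\ll(\log k)^{-1}(\log\log k)^{-1/2}$. They also remark that a detectable path may be impossible to estimate. Chatterjee and Zeitouni [8] obtain the same bounds for a path crossing a box from an unknown start. The upper bounds also hold for undirected paths.

We close this gap for undirected paths and for connected sets, and make no claim about the directed subclass. The idea of amplifying a signal by iterated quadratic forms, used in Section 5.1, is from [8], which builds on Lacoin [16].

**Detecting and Locating Clusters.** Scan statistics are analyzed in [1], with sharp rates for thick clusters and very small connected sets, and rates up to logarithmic factors for bands. Other tests use percolation [3] or convex relaxation [17]. Wang and Zheng [18] give minimax localization rates under a smoothness assumption on the regions. We assume only connectivity.

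**Random Paths and Curves.** The lower bound of [2] uses the unpredictable paths of [6, 11], which control the future given the worst possible past. We instead estimate all intersections jointly. Our curve is a weak-disorder relative of complex multiplicative cascades [5]. Its regularity rests on the classical link between small mean oscillation and chord-arc curves [9]. Deriving a limit on estimation from a second-moment bound is also a known strategy; see [4].

**Table 1: Bounds on the detectable standardized upward shift $\mu$.**

| | Paths [2, 8] | This paper ($C\log N\le k\le\sqrt N/4$) |
|---|---|---|
| Shapes | rooted or crossing paths | all connected sets |
| Upper bound | $(\log k)^{-1/2}$ | $(\log\frac{k}{\log N})^{-1/2}$ |
| Lower bound | $(\log k)^{-1}(\log\log k)^{-1/2}$ | $(\log\frac{k}{\log N})^{-1/2}$ |

## 3 BACKGROUND

Throughout, $\log$ has base 2, and $c,C$ are positive absolute constants that may change between uses.

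### 3.1 Prize-Collecting Steiner Tree (PCST)

We use the fast version of the Goemans–Williamson algorithm [10].

**Fact 1 ([12]).** *Given a graph $(V,E)$ with nonnegative edge costs and node profits $\pi$, one can find a tree $T$ such that*
$$\mathrm{cost}(T)+2\pi(V\setminus T)\le2\,\mathrm{cost}(U)+2\pi(V\setminus U)$$
*for every tree $U$. For weights of constant precision this takes $O(|E|\log|V|)$ time.*

### 3.2 Analytic Tools

A standard complex Gaussian has density $\pi^{-1}e^{-|z|^2}$.

**Fact 2 (Hypercontractivity [14]).** *A real polynomial $Z$ of degree at most $d$ in independent Gaussians satisfies $\mathbb EZ^4\le9^d(\mathbb EZ^2)^2$.* Applying the Paley–Zygmund inequality to $Z^2$ gives $P(|Z|\ge|\mathbb EZ|/2)\ge9^{-d}/2$.

**Fact 3 (Concentration [7]).** *An $a$-Lipschitz function $f$ of a standard real or complex Gaussian vector satisfies $P(|f-\mathbb Ef|>x)\le Ce^{-cx^2/a^2}$. In particular, its variance is at most $Ca^2$.*

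**Fact 4 (John–Nirenberg [15]).** *Suppose a finite complex sequence has mean absolute deviation at most $a$ on every interval. Then, on every interval, the fraction of terms farther than $xa$ from their mean is at most $Ce^{-cx}$.* This is the usual theorem applied to a step function.

## 4 PROBLEM

### 4.1 Problem Setting

Sensors occupy the nodes of a $\sqrt N\times\sqrt N$ grid. Sensor $v$ reads
$$X_v(t)=b_v+\delta_v\mathbf 1\{t\ge\tau\}+\text{noise}.$$
The noise terms are independent $\mathcal N(0,\sigma^2)$ variables. The baselines $b_v$ and the change time $\tau>w$ are unknown. The shifts $\delta_v$ vanish outside an unknown connected set $S$ of $k$ sensors. A decision about tick $t$ may use readings up to tick $t+w-1$.

Put $\mu^2=w\delta^2/(2\sigma^2)$. We treat two models together:

- **Upward shifts:** $\delta_v\ge\delta$ on $S$. The strength is $s=\mu^2$.
- **Arbitrary signs:** $|\delta_v|\ge\delta$ on $S$. The strength is $s=\mu^4$.

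The detector knows $\sigma$, $\delta$ and which model applies.

**Definition 1 (F-measure at radius $\rho$).** *For an integer $\rho\ge0$, let $A^\rho$ be the set of points of $\mathbb Z^2$ within $\ell_\infty$ distance $\rho$ of $A$. Then*
$$F_\rho(S,\hat S)=\frac{2|S^\rho\cap\hat S^\rho|}{|S^\rho|+|\hat S^\rho|}.$$

This is the harmonic mean of precision and recall after both sets are thickened by $\rho$.

**Problem 1 (Localization).** *For tick $\tau$, output a set $\hat S$ with $F_\rho(S,\hat S)$ close to 1, with $\rho$ as small as possible.*

**Problem 2 (Detection).** *Raise an alarm for tick $\tau$ if the change occurred, and stay silent if there was no change.*

## 5 LOCATING A CHANGE: CHANGERES

Fix an accuracy $\eta\in(0,1)$ and assume $s\le1$. For stronger signals we run the method with $s=1$. Define
$$D=\lceil14/\eta\rceil,\qquad \varepsilon=\frac1{200D^3},\qquad L=\frac{C_*}{s},$$
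where $C_*$ is sufficiently large in terms of $\eta$. Let $q=2^h$ be the least power of two with $q\ge\log L$. For $0\le i<h$ put
$$B_i=2^{\lceil L/2^i\rceil},\qquad r_0=1,\qquad r_{i+1}=B_ir_i.$$
Finally, let $r=162^qr_h$ and $\rho=Dr$. For large $C_*$ we have $B_i\ge2^{10}$ and $\rho\le2^{4L}$.

Tile the plane by nested squares. Those of side $r_i$ are **level-$i$ cells**, and those of side $r$ are **blocks**. We keep the squares that meet the grid. The distance $d(x,y)$ between squares of equal size is their $\ell_\infty$ distance in units of that size. For a square $Q$, let $Q^+$ be the set of next-smaller cells lying in $Q$ or its eight neighbors.

In this section we assume $\rho^2\log N\le N$ and, if there is a change, $k\ge\rho^2\log N$. Then $S$ meets $n_S\ge D^2\log N\ge100\log N$ blocks. In particular, it extends more than $3r$ from each of its sensors.

### 5.1 Amplified Scores

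At tick $t$, compute
$$Y_v=\frac1{\sigma\sqrt{2w}}\sum_{i=0}^{w-1}\big(X_v(t+i)-X_v(t-1-i)\big).$$
These are independent Gaussians of variance 1. The level-0 score is $Z_v=Y_v$ for upward shifts, and $Z_v=(Y_v^2-1)/\sqrt2$ for arbitrary signs. The latter is essentially the bitsave score of [13], standardized.

For a level-$(i+1)$ cell $Q$, write $B=B_i$ and set
$$Z_Q=\frac1{C_2B\sqrt{\log B}}\sum_{x\in Q^+}\ \sum_{y:\,20\le d(x,y)\le B}\frac{Z_xZ_y}{d(x,y)}.\tag{1}$$

**Lemma 1.** *For suitable absolute constants $C_2$ and $c_2\le1$, every level-$i$ cell $Q$ has the following properties.*

*(a) $Z_Q$ is a polynomial of degree at most $2^{i+1}$ in those $Y_v$ that lie in cells within distance 3 of $Q$.*

*(b) If these $Y_v$ all have mean zero, then $\mathbb EZ_Q=0$ and $\mathbb EZ_Q^2\le1$.*

*(c) At $t=\tau$ we have $\mathbb EZ_Q\ge0$. If $Q$ meets $S$, then $\mathbb EZ_Q\ge m_i$, where $m_0=\sqrt{s/2}$ and $m_{i+1}=c_2m_i^2\sqrt{L/2^i}$.*

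*Proof.* Level 0 is immediate, and we proceed by induction. In (1), both $x$ and $y$ lie within two large cells of $Q$. Their scores reach only three small cells farther, which gives (a). Scores at distance at least 7 therefore use disjoint sensors, so $\mathbb EZ_xZ_y=\mathbb EZ_x\,\mathbb EZ_y$ in (1).

For (b), expand the square. A term $\mathbb E[Z_xZ_yZ_{x'}Z_{y'}]$ vanishes unless $d(x,x')\le6$ and $d(y,y')\le6$, possibly after exchanging $x'$ and $y'$. In that case it factors into two covariances, so its modulus is at most 1. Each pair $(x,y)$ has $O(1)$ such partners, all of comparable weight. The double sum thus has second moment at most $CB^2\sum_{d\le B}8d/d^2\le C_2^2B^2\log B$.

For (c), connectivity implies that $S$ meets at least $B$ cells $x\in Q^+$. For each such $x$, it also meets a cell at every distance $d\le B$ from $x$. All other terms have nonnegative mean, so
$$\mathbb EZ_Q\ge\frac{m_i^2}{C_2\sqrt{\log B}}\sum_{d=20}^B\frac1d\ge c_2m_i^2\sqrt{\log B}.\qquad\square$$

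The numbers $a_i=c_2m_i\sqrt{L/2^{i+1}}$ satisfy $a_{i+1}=a_i^2$ and $a_0=c_2\sqrt{C_*}/2$. Since $L\le2^q$, for large $C_*$ we obtain
$$m_h\ge a_0^q/\sqrt L\ge(a_0/\sqrt2)^q\ge324^q.\tag{2}$$

**Definition 2 (Flag).** *A block $Q$ is **flagged** if $|Z_x|\ge324^q/2$ for some $x\in Q^+$. It is **far** if it is at distance at least 3 from every block meeting $S$. When the window contains no change, all blocks are far. A block is **wrong** if it is far and flagged, or if $t=\tau$ and it meets $S$ but is unflagged.*

**Lemma 2.** *Suppose $t=\tau$ or the window contains no change, and let $u_0=\lceil\log N\rceil$. With probability at least $1-N^{-2}$, every connected set of $u\ge u_0$ blocks contains at most $\varepsilon u/2$ wrong blocks.*

*Proof.* A flag depends only on sensors within two blocks. By Chebyshev's inequality, a far block is flagged with probability at most $9\cdot162^{2q}\cdot4\cdot324^{-2q}=36\cdot4^{-q}$.

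If $Q$ meets $S$, then $S$ meets at least $162^q/7$ cells of $Q^+$ at mutual distance at least 7. By (2) and Fact 2, each independently reaches the threshold with probability at least $81^{-q}/2$. So $Q$ is unflagged with probability at most $\exp(-2^q/14)$.

Let $p$ be the larger of these two bounds. It tends to zero as $C_*$ grows. The blocks split into 25 classes, within each of which the flags are independent. There are at most $N(4e)^u$ connected sets of $u$ blocks, and each has $2^u$ subsets. The failure probability is therefore at most
$$N\sum_{u\ge u_0}\big(8e\,p^{\varepsilon/50}\big)^u\le N^{-2}.\qquad\square$$

### 5.2 Optimization Approach

On the grid of blocks, give each flagged block profit $1/2$, each other block profit 0, and each edge cost $\varepsilon$. Let $\mathrm{fl}(U)$ be the number of flagged blocks in $U$. By Fact 1, the returned tree $T$ satisfies
$$f(T):=\mathrm{fl}(T)-\varepsilon|T|\ \ge\ \mathrm{fl}(U)-2\varepsilon|U|\quad\text{for all connected }U.\tag{3}$$

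**Algorithm 1: ChangeRES**

```
for each tick t, once reading t+w-1 has arrived:
    update every Y_v and its level-0 score
    compute the scores of levels 1, ..., h by (1)
    flag the blocks and run PCST to obtain T
    if f(T) >= u_0:
        raise an alarm
        output the sensors in the flagged blocks of T
```

### 5.3 Theoretical Results

**Theorem 5.1.** *For fixed $\eta$ and $\rho^2\log N\le N$, Algorithm 1 uses $O(wN)$ memory and $O(N\log N)$ arithmetic operations per tick.*

*Proof.* We store the last $2w$ readings and update the $Y_v$ by running sums. The inner sum in (1) is a convolution, computed by the fast Fourier transform. The number of cells falls geometrically with the level. Fact 1 bounds the PCST step. $\square$

**Theorem 5.2.** *Let $s\le1$ and $\eta\in(0,1)$. The radius of Algorithm 1 satisfies $\rho\le2^{C_\eta/s}$, where $C_\eta$ depends only on $\eta$. If $\rho^2\log N\le N$, each of the following holds with probability at least $1-N^{-2}$.*

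*(a) At a given tick whose window contains no change, no alarm is raised.*

*(b) If $S$ is connected and $k\ge\rho^2\log N$, then an alarm is raised for tick $\tau$, and $F_\rho(S,\hat S)\ge1-\eta$.*

*Proof.* Work on the event of Lemma 2. Extending $T$ to $u_0$ blocks if necessary, we see that it has at most $\varepsilon(|T|+u_0)/2$ wrong blocks. In case (a), this gives $f(T)\le\varepsilon u_0/2<u_0$.

In case (b), let $U$ be the set of blocks that are not far. It is connected and $|U|\le25n_S$. By (3),
$$f(T)\ge\mathrm{fl}(U)-50\varepsilon n_S\ge(1-51\varepsilon)n_S\ge u_0,$$
so the alarm is raised. We also have $f(T)\le\mathrm{fl}(T\cap U)+\varepsilon(u_0-|T|)/2$. Comparing the two estimates gives
$$\mathrm{fl}(U\setminus T)+\varepsilon|T|/2\le51\varepsilon n_S.$$
The output therefore misses at most $52\varepsilon n_S$ blocks that meet $S$, and includes at most $52\varepsilon n_S$ far blocks.

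Each of these blocks covers at most $9\rho^2$ points after thickening, whereas $|S^\rho|\ge n_Sr^2$. Every other output block lies in $S^{3r}$. Moreover,
$$|S^{\rho+3r}|\le(1+3/D)^2|S^\rho|\le(1+7/D)|S^\rho|.$$
To see this, thicken one coordinate at a time: every run of points has length at least $2\rho$ and grows by at most $6r$. Altogether,
$$1-F_\rho\le\frac{|S^\rho\triangle\hat S^\rho|}{|S^\rho|}\le\frac7D+936\,\varepsilon D^2\le\eta.\qquad\square$$

## 6 HIDING A CHANGE: LOWER BOUNDS

We need a random path that rarely has a large overlap with an independent copy. We rotate and stretch a segment by about $L^{-1/2}$ at each of $L$ scales. These perturbations are small enough to keep length comparable to displacement on every subarc. They also accumulate quickly enough to spoil an alignment with another curve.

The notation of this section is independent of Section 5. In particular, $t$ now indexes the steps of a curve.

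### 6.1 A Random Curve

Let $L\ge10$ be an integer, $K=2^L$, and $\beta=c_0/\sqrt L$, where $c_0$ is a small absolute constant. For $0\le j\le L$ and integers $a$, define the **hats**
$$\psi_{j,a}(t)=\max(0,\,1-|t/2^j-a|).$$
We keep the at most $3K$ hats that are not identically zero on $\{1,\dots,K\}$. The hats of each level sum to 1.

For a complex coefficient vector $\xi$ and an integer interval $I\subseteq\{1,\dots,K\}$, put $j(I)=\lfloor\log|I|\rfloor$ and
$$\Phi(t)=\beta\sum_{j,a}\xi_{j,a}\psi_{j,a}(t),\qquad G_I=\beta\sum_{j>j(I)}\sum_a\xi_{j,a}\psi_{j,a}(\max I).$$
Thus $G_I$ is the coarse part of $\Phi$ on $I$. The rest is measured by the seminorm
$$D_I(\xi)=\big(\operatorname{avg}_{I}|\Phi-G_I|^2\big)^{1/2}.$$

**Lemma 3.** *For disjoint intervals $I_1,\dots,I_m$, we have $\sum_iD_{I_i}(\xi)^2\le C\beta^2|\xi|^2$.*

*Proof.* Let $\xi_{j,I}$ collect the level-$j$ coefficients whose hats meet $I$. Put $\omega_j(I)=(2^j/|I|)^{1/2}$ for $j\le j(I)$, and $\omega_j(I)=|I|/2^j$ otherwise.

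Level $j$ contributes at most $2\beta\omega_j(I)|\xi_{j,I}|$ to $D_I$. For $j\le j(I)$ this follows from convexity, since each hat has total mass $2^j$. For $j>j(I)$, at most three hats meet $I$, and each has slope at most $2^{-j}$. As $\sum_j\omega_j(I)\le6$, Cauchy–Schwarz gives
$$D_I(\xi)^2\le24\beta^2\sum_j\omega_j(I)|\xi_{j,I}|^2.$$
A level-$j$ hat meets at most three of the $I_i$ of length at least $2^j$. The shorter ones that it meets have total length at most $4\cdot2^j$. Its weights $\omega_j(I_i)$ therefore sum to at most 7. $\square$

For a small absolute constant $\varepsilon_0\le0.1$, define the **good set**
$$\mathcal K=\{\xi:\ \beta|\xi_{j,a}|\le\varepsilon_0\text{ for all }j,a,\ \text{ and }D_I(\xi)\le\varepsilon_0\text{ for all }I\}.$$
It is closed and convex, and is mapped into itself by complex scalars of modulus at most 1.

On $\mathcal K$, the mean of $\Phi$ over $I$ is within $\varepsilon_0$ of $G_I$, and its mean absolute deviation is at most $\varepsilon_0$. By Fact 4, we can fix $\varepsilon_0$ so that
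$$\operatorname{avg}_I|e^{\Phi-G_I}-1|^2\le10^{-4}\qquad\text{for all }\xi\in\mathcal K\text{ and all }I.\tag{4}$$

Define the steps $u_t=K^{-1/2}e^{\Phi(t)}$ and the vertices $z_t=u_1+\dots+u_t$, with $z_0=0$. This is a polygonal curve in $\mathbb C$. Let $\zeta$ be a standard complex Gaussian coefficient vector.

**Lemma 4.** *For small $c_0$, we have $P(\zeta\in\mathcal K)\ge1/2$. On $\mathcal K$,*
$$|u_t|\le1,\qquad|z_K-\sqrt K|\le0.01\sqrt K,\qquad\sum_{t\in I}|u_t|\le1.03\Big|\sum_{t\in I}u_t\Big|\ \text{ for all }I.$$

*Proof.* We have $\mathbb ED_I(\zeta)^2\le2\beta^2(L+1)\le4c_0^2$, and $D_I$ is $C\beta$-Lipschitz by Lemma 3. By Fact 3, each constraint defining $\mathcal K$ fails with probability at most $C\exp(-c\varepsilon_0^2L/c_0^2)\le K^{-3}$. There are at most $K^2+3K$ constraints.

On $\mathcal K$ we have $|\Phi|\le(L+1)\varepsilon_0$, so $|u_t|\le1$. The other two bounds follow from (4), using $G_I=0$ for the whole interval. $\square$

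### 6.2 Counting Visits

For $A\ge1$, call a measurable function $g:\mathbb C\to[0,1]$ **$A$-thin** if, for every $x>0$, its integral over each disc of radius $x$ is at most $Ax$. We bound the joint contribution of $m$ visits to such a function.

Fix $0=t_0<t_1<\dots<t_m\le K$. Let $I_i=(t_{i-1},t_i]$, $j_i=j(I_i)$ and $G_i=G_{I_i}$. **Rank** the indices by decreasing $j_i$, breaking ties from left to right. For each $i$, take the nearest index on each side that precedes $i$ in this ranking. Let $J_i$ be the smaller of their two levels, where a missing index counts as level $L$. Then $J_i\ge j_i$.

**Lemma 5.** *For every $A$-thin $g$,*
$$W:=\mathbb E\Big[\mathbf 1_{\mathcal K}(\zeta)\prod_{i=1}^m|u_{t_i}|\,g(z_{t_i})\Big]\le\prod_{i=1}^m\frac{CA}{|I_i|\,\beta\sqrt{1+J_i-j_i}}.$$

*Proof.* On $\mathcal K$, let $R_i$ be the principal logarithm of $\operatorname{avg}_{I_i}e^{\Phi-G_i}$, and put $y=G+R\in\mathbb C^m$. The displacement over $I_i$ is $\chi_i(y)=K^{-1/2}|I_i|e^{y_i}$. Define
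$$\Psi(y)=\prod_i|\chi_i|\,g(\chi_1+\dots+\chi_i),\qquad H=\sum_i\big(\Phi(t_i)-G_i\big).$$
Since $|R_i|\le0.02$ by (4),
$$W\le\frac{C^m}{\prod_i|I_i|}\,\mathbb E\big[\mathbf 1_{\mathcal K}\,e^{\operatorname{Re}H}\,\Psi(y)\big].\tag{5}$$
Steps 1–3 replace $y$ by a Gaussian vector at a cost of $C^m$. Steps 4 and 5 bound the resulting integral.

**Step 1: $H$ and $R$ are small.** The coefficient of $\xi_{j,a}$ in the linear form $H$ is $\beta\sum_{i:\,j_i\ge j}\psi_{j,a}(t_i)$. The points $t_i$ in this sum are at least $2^j$ apart, so the coefficient lies in $[0,\beta]$. The coefficients total at most $\beta m(L+1)$. Hence $H$ has norm at most $\sqrt m$.

On $\mathcal K$, the derivative of $R_i$ in a direction $\xi'$ is
$$\frac{\operatorname{avg}_{I_i}\big[e^{\Phi-G_i}(\Phi'-G_i')\big]}{\operatorname{avg}_{I_i}e^{\Phi-G_i}},$$
where $\Phi'$ and $G_i'$ are formed from $\xi'$. By (4) and Cauchy–Schwarz, its modulus is at most $2D_{I_i}(\xi')$. Lemma 3 and convexity show that $R:\mathcal K\to\mathbb C^m$ is $C_1\beta$-Lipschitz, with $C_1\ge1$ absolute. Extend $R$ to all vectors by first projecting to the nearest point of $\mathcal K$. This preserves the Lipschitz bound.

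For $\xi\in\mathcal K$, the map $z\mapsto R(z\xi)$ is holomorphic in the unit disc, continuous on its closure, and zero at 0. Projection onto $\mathcal K$ commutes with multiplication by $e^{i\theta}$. So the extended $R$ has mean zero on every circle $\{e^{i\theta}\xi\}$.

Let $\zeta'$ be the orthogonal projection of $\zeta$ onto any complex subspace. Its law is invariant under these rotations, so $\mathbb ER(\zeta')=0$. Fact 3, applied to each coordinate, gives $\mathbb E|R(\zeta')|^2\le C\beta^2m$. Applying Fact 3 to $|R|$ now yields an absolute constant $\kappa\le1/(16C_1^2)$, independent of $c_0$, such that
$$\mathbb E\exp\big(8\kappa|R(\zeta')|^2/\beta^2\big)\le C^m.\tag{6}$$

**Step 2: one private coordinate per interval.** For each $i$, choose a hat of level $\max(j_i-2,0)$ that vanishes at all integers outside $I_i$. Its average over $I_i$ exceeds $1/8$. Write $\zeta=\zeta^\circ+x$, where $x\in\mathbb C^m$ consists of these $m$ coordinates.

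The vector $G$ does not depend on $x$, and $y_i$ depends on $x$ only through $x_i$. On $\mathcal K$ we have $|H(x)|\le m$. The derivative formula and (4) give $\operatorname{Re}(\partial y_i/\partial x_i)\ge\beta/10$.

Fix $\zeta^\circ$. The set of $x$ with $\zeta^\circ+x\in\mathcal K$ is convex. The map $x\mapsto y$ is therefore injective there, with real Jacobian at least $(\beta/10)^{2m}$. From $|y-G|\le|R(\zeta^\circ)|+C_1\beta|x|$ we obtain
$$e^{-|x|^2}\le\exp\big(2\kappa|R(\zeta^\circ)|^2/\beta^2-\kappa|y-G|^2/\beta^2\big).$$
Change variables from $x$ to $y$, and enlarge the domain to $\mathbb C^m$. The expectation in (5) is then at most
$$C^m\,\mathbb E\Big[\exp\big(\operatorname{Re}H(\zeta^\circ)+2\kappa|R(\zeta^\circ)|^2/\beta^2\big)\,\Psi\big(G+\beta\nu/\sqrt\kappa\big)\Big],\tag{7}$$
where $\nu$ is an independent standard Gaussian in $\mathbb C^m$.

**Step 3: removing the weight.** Split $\zeta^\circ=\zeta^\parallel+\zeta^\perp$, where $\zeta^\parallel$ is the projection onto the complex span of the coefficient vectors of $G_1,\dots,G_m$. This span has dimension at most $m$. The two parts are independent, and $G$ depends only on $\zeta^\parallel$. By Step 1, the exponent in (7) is at most
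$$\operatorname{Re}H(\zeta^\perp)+4\kappa|R(\zeta^\perp)|^2/\beta^2+m+|\zeta^\parallel|^2/2.$$
By Cauchy–Schwarz, (6) and $\mathbb Ee^{2\operatorname{Re}H(\zeta^\perp)}\le e^m$, integrating over $\zeta^\perp$ costs $C^m$. The factor $e^{|\zeta^\parallel|^2/2}$ doubles the covariance of $\zeta^\parallel$ and costs at most $2^m$. Hence
$$W\le\frac{C^m}{\prod_i|I_i|}\,\mathbb E\Psi(V),\qquad V=\sqrt2\,G+\beta\nu/\sqrt\kappa.\tag{8}$$

**Step 4: integrating along the curve.** Let $d_i^2$ be the conditional variance of $V_i$ given $V_1,\dots,V_{i-1}$. For small $c_0$ we have $d_i\le1$.

Let $\nu_0$ be a standard complex Gaussian. For any $a\in\mathbb C$, $b\in\mathbb C\setminus\{0\}$ and $0<d\le1$, we claim that
$$\mathbb E\big[\,|be^{d\nu_0}|\,g(a+be^{d\nu_0})\big]\le CA/d.$$
Divide the $\nu_0$-plane into unit squares. On each square, the map $\nu_0\mapsto be^{d\nu_0}$ is injective, with modulus comparable to some number $M$. Its Jacobian is comparable to $d^2M^2$, and its image lies in a disc of radius $CdM$. The Lebesgue integral over the square is thus at most $CM\cdot AdM/(d^2M^2)=CA/d$. Summing with Gaussian weights proves the claim.

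Integrating $V_m,V_{m-1},\dots,V_1$ in turn gives
$$\mathbb E\Psi(V)\le\frac{(CA)^m}{\prod_id_i}=\frac{(CA)^m}{\sqrt{\det\operatorname{Cov}V}}.\tag{9}$$

**Step 5: the determinant.** The determinant equals the product of conditional variances in any order, so we now use the ranking.

Consider a hat that is nonzero at $t_i$ and has level $j$ with $j_i<j<J_i$. Suppose it occurs in $G_{i'}$, where $i'$ precedes $i$. Then $j_{i'}<j<J_i$, so $i'$ lies beyond the nearest preceding index on its side of $i$. The interval of that nearest index separates $t_i$ from $t_{i'}$. Hence $|t_i-t_{i'}|\ge2^{J_i}\ge2^{j+1}$, and the hat cannot be nonzero at both points. This is a contradiction.

Each such level therefore adds variance at least $\beta^2/2$ to $G_i$, independently of all preceding coordinates. The conditional variance of $V_i$ is at least
$$\beta^2/\kappa+\beta^2\max(J_i-j_i-1,0)\ge\beta^2(1+J_i-j_i).$$
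Substituting into (8) and (9) proves the lemma. $\square$

**Lemma 6.** *If $g$ is $A$-thin and $0\le\lambda\le c/(AL)$, then*
$$\mathbb E\Big[\exp\Big(\lambda\sum_t|u_t|g(z_t)\Big)\ \Big|\ \zeta\in\mathcal K\Big]\le1+C\lambda AL.$$

*Proof.* For $J\le L$, let $\Sigma_m(J)$ be the sum of $\prod_i(1+J_i-j_i)^{-1/2}$ over all $(j_1,\dots,j_m)\in\{0,\dots,J\}^m$. Here missing indices count as level $J$, and $\Sigma_0=1$. Splitting at the leftmost maximum gives
$$\Sigma_m(J)\le\sum_{p=0}^{m-1}\sum_{j\le J}\frac{\Sigma_p(j)\,\Sigma_{m-1-p}(j)}{\sqrt{1+J-j}}.$$
By induction, $\Sigma_m(J)$ is at most $(2\sqrt{L+1})^m$ times the $m$th Catalan number. It is thus at most $(8\sqrt{L+1})^m$.

For fixed $j_i$, the sum of $1/|I_i|$ over the possible lengths is at most 1. Lemma 5 now gives
$$\sum_{t_1<\dots<t_m}W\le(CA\sqrt L/\beta)^m\le(CAL)^m.$$
On $\mathcal K$, each $x_t=|u_t|g(z_t)$ lies in $[0,1]$, so $e^{\lambda x_t}\le1+2\lambda x_t$. Expanding the product bounds the conditional expectation by $1+2\sum_{m\ge1}(2\lambda CAL)^m$. $\square$

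### 6.3 Theoretical Results

**Theorem 6.1.** *For all integers $2\le\ell\le k$, there is a random self-avoiding path $P$ in $\mathbb Z^2$, with $k$ vertices and starting at the origin, with the following property. For an independent copy $P'$, every $x\in\mathbb Z^2$, and $0\le\lambda\le c/\log\ell$,*
$$\mathbb E\,e^{\lambda|P\cap(P'+x)|}\le\exp\Big(C\lambda\,\frac k\ell\,\log\ell\Big).$$

*Proof.* Take $L=\max(10,\lceil2\log(2\ell)\rceil)$. Join $M=\lceil k/\ell\rceil$ independent curves end to end, each conditioned on $\mathcal K$, and call the result $\Gamma$. By Lemma 4, its endpoint has real part at least $1.98k$.

Round the vertices down to lattice points, fill in diagonal moves, and erase loops. Let $P$ consist of the first $k$ vertices of the resulting path. Each is within Euclidean distance 3 of a vertex of $\Gamma$.

Fix the curve $\Gamma'$ underlying $P'$. By Lemma 4, each of its pieces has length at most $C\min(y,\sqrt K)$ inside any disc of radius $y\ge1$. Each piece advances at least $0.99\sqrt K$ to the right and has diameter at most $1.05\sqrt K$. The disc thus meets at most $C(1+y/\sqrt K)$ pieces, and $\Gamma'$ has length at most $Cy$ inside it.

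Let $g$ be the indicator of the 9-neighborhood of $\Gamma'+x$. Every point of this neighborhood has at least unit length of that curve within distance 10. By Fubini's theorem, $g$ is $A$-thin for an absolute constant $A$; discs of radius below 1 satisfy the bound trivially.

Let $v\in P\cap(P'+x)$. The curve $\Gamma$ comes within distance 3 of $v$ and also leaves the disc of radius 6 around $v$. Its steps inside that disc have total length at least 2, and $g=1$ at their endpoints. Each step is counted for $O(1)$ points $v$. Hence $|P\cap(P'+x)|\le C\sum|u_t|g(z_t)$, where the sum runs over all of $\Gamma$.

Translates of $g$ are also $A$-thin. Applying Lemma 6 to each piece, conditionally on the earlier pieces, gives the bound $(1+C\lambda L)^M$. $\square$

For $\ell=k$, the overlap has exponential tails at scale $\log k$, and no smaller order is possible. Indeed, such a path meets every $\ell_\infty$ sphere of radius $d\le(\sqrt k-1)/2$. That sphere has $8d$ points, so by Cauchy–Schwarz it contributes at least $1/(8d)$ to $\mathbb E|P\cap P'|$.

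In the next two theorems, the method may be told $\tau$, $k$ and all baselines. We use shifts of exactly $\delta$, with independent fair signs in the second model. Let $\mathbb E_0$ denote expectation with no change, and let $\Lambda_S$ be the likelihood ratio of a change on $S$. It is a product of independent factors, one for each sensor of $S$. Each factor has mean 1, and second moment $e^{2\mu^2}$ in the first model or $\cosh(2\mu^2)\le e^{2\mu^4}$ in the second. In both models,
$$\mathbb E_0[\Lambda_S\Lambda_{S'}]\le e^{2s|S\cap S'|}.\tag{10}$$

**Theorem 6.2.** *There are absolute constants $c_1,s_0>0$ such that the following holds whenever $s\le s_0$ and $2^{8c_1/s}\le k\le\sqrt N/4$. For every method and every radius $\rho\le2^{c_1/s}$, some change on a $k$-vertex path starting at the center of the grid has*
$$\mathbb E\,F_\rho(S,\hat S)\le2^{-c_1/s}.$$

*Proof.* Draw $S$ from Theorem 6.1 with $\ell=\lfloor2^{8c_1/s}\rfloor$, started at the center. Let $\Lambda=\mathbb E_S\Lambda_S$, and let $\mathbb E_1$ denote expectation under the mixture with density $\Lambda$. Write $p_v$ for the posterior probability that $v\in S$.

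The quantity $\|p\|_2^2$ is the expected overlap of two independent posterior samples. Put $\Xi=\mathbb E_{S,S'}[e^{s|S\cap S'|}\Lambda_S\Lambda_{S'}]$, where $S,S'$ are independent prior samples. Jensen's inequality gives $s\|p\|_2^2\le\ln(\Xi/\Lambda^2)$. Since $\mathbb E_1\ln\Lambda\ge0$, a second use of Jensen and then (10) give
$$s\,\mathbb E_1\|p\|_2^2\le\mathbb E_1\ln\frac\Xi\Lambda\le\ln\mathbb E_0\Xi\le\ln\mathbb E\,e^{3s|S\cap S'|}\le Cs\,\frac k\ell\log\ell.$$
The last step is Theorem 6.1, which applies when $c_1$ is small.

For any nonempty output $\hat S$, we have $F_\rho\le|S^\rho\cap\hat S^\rho|/(k|\hat S^\rho|)^{1/2}$. Given the data, the numerator has expectation at most
$$\sum_{\|y\|_\infty\le\rho}\ \sum_{v\in\hat S^\rho}p_{v+y}\le(2\rho+1)^2\,|\hat S^\rho|^{1/2}\,\|p\|_2.$$
An empty output has $F_\rho=0$. Hence $\mathbb E_1F_\rho\le C(2\rho+1)^2\sqrt{(\log\ell)/\ell}$, which is at most $2^{-c_1/s}$ for small $s$. Some change in the support of the prior does no better than this average. $\square$

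**Theorem 6.3.** *Let $N$ be sufficiently large, $2\log N\le k\le\sqrt N/4$, and $s\le c/\log(k/\log N)$. For every test, the false-alarm probability plus the worst miss probability over changes on $k$-vertex paths is at least $0.9$.*

*Proof.* For any prior on $S$, the total variation distance from the no-change law is at most $\frac12(\mathbb E_0\Lambda^2-1)^{1/2}$. By (10), it suffices to find a prior with $\mathbb Ee^{2s|S\cap S'|}\le1.04$.

If $k\ge N^{1/8}$, use Theorem 6.1 with $\ell=k$, started at the center. Here $\log k\le2\log(k/\log N)$, so the bound $e^{Cs\log k}$ is at most $1.04$ for small $c$.

If $k<N^{1/8}$, take $\ell=\lceil k/\log N\rceil$. Choose the start uniformly among sensors at distance at least $k$ from the boundary. Two copies are disjoint unless their starts are within distance $2k$. For small $c$ and large $N$,
$$\mathbb Ee^{2s|S\cap S'|}\le1+\frac{Ck^2}{N}\,e^{Cs\log N\log\ell}\le1+CN^{-1/2}\le1.04.\qquad\square$$

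**Corollary 6.4.** *Consider all changes on connected sets of size $k\le\sqrt N/4$.*

*(a) Let $\rho^*$ be the least radius at which worst-case expected F-measure $0.9$ is attainable. If $s\le s_0$ and $k\ge2^{C/s}\log N$, then $\log\rho^*=\Theta(1/s)$.*

*(b) Let $w^*$ be the least lag at which the false-alarm probability plus the worst miss probability can be made at most $0.1$. If $N$ is large and $k\ge C\log N$, then*
$$w^*=\Theta\Big(1+\frac{\sigma^2}{\delta^2\log(k/\log N)}\Big)\quad\text{for upward shifts,}$$
$$w^*=\Theta\Big(1+\frac{\sigma^2}{\delta^2\sqrt{\log(k/\log N)}}\Big)\quad\text{for arbitrary signs.}$$

*Proof.* Apply Theorem 5.2 with $\eta=0.05$. Its size condition holds once $\min(s,1)\ge2C_\eta/\log(k/\log N)$. Theorems 6.2 and 6.3 give the matching lower bounds. For (b), substitute the two definitions of $s$. $\square$

## 7 CONCLUSION

We asked how the lag of a localized change detector limits its spatial precision. For one connected change of size $k\le\sqrt N/4$ on a Gaussian sensor grid, we showed the following.

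1. **Resolution:** For small $s$ and $k\ge2^{C/s}\log N$, the optimal radius is $2^{\Theta(1/s)}$.
2. **Detection:** For large $N$ and $k\ge C\log N$, the threshold is $s=\Theta(1/\log(k/\log N))$.
3. **Hard Instances:** Undirected self-avoiding paths already force both bounds.
4. **Algorithm:** A prize-collecting Steiner tree on amplified block scores attains both in $O(N\log N)$ time per tick.

We leave open the sharp constants and the corresponding rates on irregular networks.

## REFERENCES

[1] E. Arias-Castro, E. J. Candès, and A. Durand. 2011. Detection of an anomalous cluster in a network. *Ann. Statist.* 39(1), 278–304.

[2] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. 2008. Searching for a trail of evidence in a maze. *Ann. Statist.* 36(4), 1726–1757.

[3] E. Arias-Castro and G. R. Grimmett. 2013. Cluster detection in networks using percolation. *Bernoulli* 19(2).

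[4] J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. 2018. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory* 64(7).

[5] J. Barral, X. Jin, and B. Mandelbrot. 2010. Convergence of complex multiplicative cascades. *Ann. Appl. Probab.* 20(4).

[6] I. Benjamini, R. Pemantle, and Y. Peres. 1998. Unpredictable paths and percolation. *Ann. Probab.* 26(3).

[7] S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities.* Oxford University Press.

[8] S. Chatterjee and O. Zeitouni. 2018. Thresholds for detecting an anomalous path from noisy environments. *Ann. Appl. Probab.* 28(5).

[9] R. R. Coifman and Y. Meyer. 1983. Lavrentiev's curves and conformal mappings. Institut Mittag-Leffler, Report 5.

[10] M. X. Goemans and D. P. Williamson. 1995. A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24(2), 296–317.

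[11] O. Häggström and E. Mossel. 1998. Nearest-neighbor walks with low predictability profile and percolation in 2+ε dimensions. *Ann. Probab.* 26(3).

[12] C. Hegde, P. Indyk, and L. Schmidt. 2015. A nearly-linear time framework for graph-structured sparsity. In *ICML*, 928–937.

[13] B. Hooi, L. Akoglu, D. Eswaran, A. Pandey, M. Jereminov, L. Pileggi, and C. Faloutsos. 2018. ChangeDAR: Online localized change detection for sensor data on a graph. In *CIKM*.

[14] S. Janson. 1997. *Gaussian Hilbert Spaces.* Cambridge University Press.

[15] F. John and L. Nirenberg. 1961. On functions of bounded mean oscillation. *Comm. Pure Appl. Math.* 14, 415–426.

[16] H. Lacoin. 2010. New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Comm. Math. Phys.* 294.

[17] J. Qian and V. Saligrama. 2014. Efficient minimax signal detection on graphs. arXiv:1411.6203.

[18] B. Wang and C. Zheng. 2025. Optimal spatial anomaly detection. arXiv:2510.22330.
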